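# Finite-Sample Comparison of Particle Filters under Different Resampling Schemes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Residual and stratified resampling have a smaller conditional variance than multinomial resampling. We ask whether this advantage reaches the output of a filter run with $n$ particles and $T$ resampling steps. It need not: no unbiased scheme improves on multinomial resampling in every model. We then measure the possible loss of the residual and stratified schemes. For the variance of the likelihood estimator, the worst-case ratio to multinomial resampling is exactly $(n/(n-1))^{T-1}$. For the mean squared error of a filtered moment, it grows like $(n^n/n!)^T$ as $T\to\infty$, and its logarithm is of order $T\min(T,n)$ up to a factor $\log^2 n$. Finally, under a mixing condition, a number of additional particles that depends neither on $n$ nor on $T$ restores dominance for both estimators.

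## 1 Introduction

Resampling schemes for particle filters are usually ranked by the noise that they add in a single step. Douc, Cappé and Moulines [6] showed that residual and stratified resampling dominate multinomial resampling by this criterion, for all weights and all test functions. It has become standard advice to use such schemes whenever a likelihood is estimated; see, for instance, [13, Section 6.1]. What the user observes, however, is the error of the whole filter, and this is the quantity compared here.

A *model* consists of an initial distribution $\nu_0$, Markov kernels $q_1,\dots,q_T$, and bounded, strictly positive likelihood functions $g_0,\dots,g_T$. The state space may depend on time. With $n\ge2$ particles and $T\ge1$, the bootstrap filter runs as follows.

- Draw $\xi_0^1,\dots,\xi_0^n$ independently from $\nu_0$.
- For $k=0,\dots,T-1$, compute normalized weights $\omega_k^i\propto g_k(\xi_k^i)$, select indices $I_k^1,\dots,I_k^n$, and draw $\xi_{k+1}^i\sim q_{k+1}(\xi_k^{I_k^i},\cdot)$ independently.

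A *scheme* is a random rule that selects the indices from the current positions and weights. It must be unbiased: the number $N^i$ of copies of particle $i$ has conditional mean $n\omega^i$.

Write $\nu_k^n=n^{-1}\sum_i\delta_{\xi_k^i}$ and $Z_k=\prod_{j<k}\nu_j^n(g_j)$, and let $\mu$ be the exact filtering distribution at time $T$. For a scheme $R$ and a bounded function $f$, we study

$$
V_n^R(f)=\operatorname{Var}\big[Z_T\,\nu_T^n(g_Tf)\big],\qquad
M_n^R(f)=\operatorname{E}\Big[\Big(\frac{\nu_T^n(g_Tf)}{\nu_T^n(g_T)}-\mu(f)\Big)^2\Big].
$$

Thus $V_n^R(1)$ is the variance of the likelihood estimator and $M_n^R(f)$ is the mean squared error of a filtered moment. The question is whether these quantities are smaller for a low-variance scheme than for multinomial resampling and, if not, how much larger they can be.

The rankings that we know of concern a single step or a limit. One-step optimality is treated in [12, 14]. Asymptotic variances as $n\to\infty$ are computed or compared in [3, 6, 7, 8, 14], and the limit of weakly informative observations is studied in [4]. For finite $n$, Cérou, Del Moral and Guyader [2] gave a formula for the variance under multinomial resampling, and Webber [14] gave an upper bound common to all conditionally independent schemes. Stratification is also known not to be uniformly beneficial for two other criteria: the absolute error of a single sample mean [9] and genealogical merger probabilities [10]. To our knowledge, the ratios of the quadratic errors above have not been studied.

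Section 2 describes the schemes and collects some identities. Section 3 shows that no scheme dominates another. Section 4 gives the worst-case ratios for residual and stratified resampling. Section 5 shows that, for mixing models, a fixed number of additional particles compensates for the loss.

## 2 Description of the Schemes and Basic Identities

### 2.1 Resampling Schemes

*Multinomial* resampling draws the indices independently from the weights. *Residual* resampling keeps $\lfloor n\omega^i\rfloor$ copies of particle $i$ and draws the other indices independently, with probabilities proportional to the fractional parts of the $n\omega^i$. *Stratified* resampling applies the inverse distribution function of the weights to independent uniform variables on the intervals $((i-1)/n,i/n]$. *Systematic* resampling uses the same offset in all these intervals. The last three schemes return each particle exactly once when the weights are equal.

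We call a scheme *independent* if the indices are conditionally independent given the positions and weights. The multinomial, residual and stratified schemes are independent, and so is stratified resampling after any sorting of the particles.

### 2.2 Conditional Moments

Put $Q_k(x,dy)=g_{k-1}(x)q_k(x,dy)$ and $Q_{j,k}=Q_{j+1}\cdots Q_k$, with $Q_{k,k}$ the identity. Let $\nu_k=\nu_0Q_{0,k}/\nu_0Q_{0,k}1$ be the exact predictive distribution, and let $\mathcal G_k$ be generated by the particles up to time $k$. Define

$$
\pi_0=\nu_0,\qquad \pi_k=\frac{\nu_{k-1}^nQ_k}{\nu_{k-1}^n(g_{k-1})},\qquad \zeta_k=\nu_k^n-\pi_k .
$$

For every scheme, $\zeta_k$ is centered given $\mathcal G_{k-1}$.

For an independent scheme, the $\xi_k^i$ are independent given $\mathcal G_{k-1}$. Their conditional laws $\pi_k^i$ have average $\pi_k$, and they all equal $\pi_k$ in the multinomial case. Jensen's inequality then gives the one-step comparison of [6]:

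$$
\operatorname{E}[\zeta_k(\varphi)^2\mid\mathcal G_{k-1}]\le n^{-1}\operatorname{Var}_{\pi_k}(\varphi),
\tag{1}
$$

with equality for multinomial resampling. For a function $F$ of two variables, set $F_\Delta(x,y)=F(x,x)$. Conditional independence also gives

$$
\operatorname{E}[(\nu_k^n)^{\otimes2}(F)\mid\mathcal G_{k-1}]
=\pi_k^{\otimes2}(F)+\frac1n\Big\{\pi_k^{\otimes2}(F_\Delta)-\frac1n\sum_{i=1}^n(\pi_k^i)^{\otimes2}(F)\Big\}.
\tag{2}
$$

### 2.3 Decomposition of the Variance

We use the standard martingale decomposition [5, 14], together with two-particle measures in the spirit of [2]. Let $A_k=\operatorname{E}[Z_k^2\,\pi_k^{\otimes2}]$. Since $Z_{k+1}\pi_{k+1}=Z_k\nu_k^nQ_{k+1}$,

$$
A_{k+1}(F)=\operatorname{E}\big[Z_k^2\,(\nu_k^n)^{\otimes2}(Q_{k+1}^{\otimes2}F)\big].
\tag{3}
$$

With $h_k=Q_{k,T}(g_Tf)$, the sequence $Z_k\nu_k^n(h_k)$ is a martingale with mean $\nu_0(h_0)$ and increments $Z_k\zeta_k(h_k)$. In particular, $Z_T\nu_T^n(g_Tf)$ has the same mean under all schemes. For an independent scheme, (1) yields

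$$
V_n^R(f)\le\frac1n\sum_{k=0}^TA_k^R(F_k),\qquad F_k(x,y)=\tfrac12\{h_k(x)-h_k(y)\}^2,
\tag{4}
$$

again with equality for multinomial resampling. The measures $A_k^R$ depend on the scheme, so (4) does not by itself rank the filters.

## 3 Absence of a Dominant Scheme

The counter-examples of this section satisfy the following condition, under which the filter is very stable.

**Assumption 1 ($\kappa$-mixing).** *There is $\kappa>1$ such that $g_k(x)\le\kappa g_k(x')$ and $q_k(x,\cdot)\le\kappa q_k(x',\cdot)$ for all $k,x,x'$.*

Fix distinct real numbers $x_1,\dots,x_n$ with positive normalized weights $\omega^1,\dots,\omega^n$. The *shuffled offspring law* of a scheme is the law of $(N^1,\dots,N^n)$ when the pairs $(x_i,\omega^i)$ are presented to it in uniformly random order.

**Theorem 2.** *Let $R$ and $R'$ be any two schemes, and let $\kappa>1$ satisfy $\kappa\ge\max_{i,j}\omega^i/\omega^j$.*

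*(a) If their shuffled offspring laws differ, there are a finite-state $\kappa$-mixing model with $T=2$ and a function $f$ such that $M_n^R(f)>M_n^{R'}(f)$.*

*(b) If these laws have different covariance matrices, there is such a model with $V_n^R(1)>V_n^{R'}(1)$.*

*Proof.* We build the model one step at a time.

*Time 0.* Take $S=\{x_1,\dots,x_n\}$ and $g_0(x_i)=\omega^i$. Let $\tilde\nu$ be the empirical measure of the particles after the first resampling. The law of $\tilde\nu$ and the matrix $\operatorname{E}[Z_1^2\,\tilde\nu^{\otimes2}]$ are homogeneous polynomials of degree $n$ in $\nu_0(x_1),\dots,\nu_0(x_n)$. Up to positive constants, the coefficients of $\prod_i\nu_0(x_i)$ are the shuffled offspring law and its matrix of second moments. We can therefore choose $\nu_0$ so that $R$ and $R'$ give different laws in case (a), and different matrices in case (b).

*Time 1.* Let $q_1$ be a mixture of the identity and of the uniform distribution on $S$. Give the identity a positive weight small enough for Assumption 1 to hold. The matrix $q_1$ is invertible.

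In case (a), $q_1^{\otimes n}$ is invertible and commutes with permutations of the coordinates. Hence $\nu_1^n$ has different laws under the two schemes.

In case (b), the mean of $(\nu_1^n)^{\otimes2}$ given the resampled particles is $(\tilde\nu q_1)^{\otimes2}$ plus a term linear in $\tilde\nu$. By unbiasedness, $\operatorname{E}[Z_1^2\tilde\nu]$ does not depend on the scheme. Hence the symmetric bilinear form

$$
D(\varphi,\psi)=\operatorname{E}^R[Z_1^2\,\nu_1^n(\varphi)\nu_1^n(\psi)]-\operatorname{E}^{R'}[Z_1^2\,\nu_1^n(\varphi)\nu_1^n(\psi)]
$$

is nonzero, while $D(1,\cdot)=0$.

*Time 2.* Let $\tau=1/2+\theta\varphi$, where the function $\varphi$ on $S$ and the number $\theta$ are chosen below. On $\{-1,0,1\}$, set $q_2(x,\pm1)=\tau(x)/2$ and $q_2(x,0)=1-\tau(x)$, and take $g_2(y)=1+\beta y$. Assumption 1 holds at this step when $|\theta|$ and $\beta\ge0$ are small. Under any scheme, the mean $\bar y$ of the particles at time 2 satisfies

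$$
\operatorname{E}[\bar y\mid\mathcal G_1]=0,\qquad
\operatorname{E}[\bar y^2\mid\mathcal G_1]=\frac{\nu_1^n(g_1\tau)}{n\,\nu_1^n(g_1)}.
\tag{5}
$$

For (a), take $\beta=0$ and $f(y)=y$, so that $\mu(f)=0$. Choose $\psi>0$ on $S$ such that the numbers $\eta(\psi)$ are distinct as $\eta$ ranges over the finitely many empirical measures of $n$ points of $S$. Put $g_1=1+t\psi$ and $\varphi=\psi/g_1$. By (5),

$$
M_n^R(f)-M_n^{R'}(f)=\frac\theta n\sum_\eta\big\{\operatorname{P}^R(\nu_1^n=\eta)-\operatorname{P}^{R'}(\nu_1^n=\eta)\big\}\frac{\eta(\psi)}{1+t\eta(\psi)}.
$$

The fractions have distinct poles as functions of $t$, so the sum is nonzero for all small $t>0$. It remains to choose a small $\theta$ of the same sign as the sum.

For (b), choose $\varphi$ with $D(\varphi,\varphi)\ne0$, fix small $\theta,\beta>0$, and put $g_1=1+t\varphi$. The likelihood estimator is $Z_1\nu_1^n(g_1)(1+\beta\bar y)$. By (5),

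$$
V_n^R(1)-V_n^{R'}(1)=D(g_1,g_1)+\frac{\beta^2}nD(g_1,g_1\tau)=\frac{t\theta\beta^2}{n}D(\varphi,\varphi)+O(t^2).
$$

This is positive for small $t$ of the appropriate sign. ∎

In particular, a scheme whose mean squared error never exceeds that of multinomial resampling has multinomial offspring counts after shuffling.

For residual, stratified or systematic resampling against multinomial resampling, both parts apply with equal weights, and hence for every $n\ge2$ and every $\kappa>1$. The effect does not require outlying data. If $g_k/\sup g_k$ is read as the probability of the $k$th observation given the state, the record used in the proof has probability at least $\kappa^{-3}$.

The term responsible in (b) is a covariance between the current likelihood estimate and the variance of the next step. It appears in [14, Proposition 3.2] as a remainder of order $n^{-2}$. What matters here is that it can be negative, and that noisier resampling then makes it more negative.

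## 4 Worst-Case Behavior

### 4.1 The Likelihood Estimator

**Theorem 3.** *For every independent scheme $R$, every model and every bounded $f$,*

$$
V_n^R(f)\le\Big(\frac n{n-1}\Big)^{T-1}V_n^{\rm mult}(f).
$$

*If $R$ returns each particle once when the weights are equal, the constant cannot be lowered for any $n$ and $T$, even for $f=1$. This applies to residual and stratified resampling.*

*Proof.* For $F\ge0$, dropping the last term of (2) gives

$$
\operatorname{E}^R[(\nu_k^n)^{\otimes2}(F)\mid\mathcal G_{k-1}]
\le\frac n{n-1}\,\pi_k^{\otimes2}\Big\{\Big(1-\frac1n\Big)F+\frac1nF_\Delta\Big\}.
$$

Without the factor $n/(n-1)$, this is an equality for multinomial resampling. The function in braces is nonnegative, and $A_0$ and $A_1$ do not depend on the scheme. Induction in (3) therefore gives $A_k^R\le(n/(n-1))^{k-1}A_k^{\rm mult}$ as measures, for $k\ge1$. The bound follows from (4), since $F_k\ge0$.

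For sharpness, let $\nu_0$ be uniform on $\{-1,1\}$ and let the state remain constant until time $T-1$. Take $g_k=1$ for $k<T-1$ and $g_{T-1}(x)=1+\delta x$, with $0<\delta<1$. Choose the last step so that $g_T$ has mean one under both $q_T(1,\cdot)$ and $q_T(-1,\cdot)$, with variance $0$ under the first and $\beta$ under the second.

Let $\bar x$ be the mean of the particles at time $T-1$, and put $s=\operatorname{E}\bar x^2$. Since $\operatorname{E}\bar x=0$, conditioning on $\mathcal G_{T-1}$ gives, under either scheme,

$$
V_n(1)=\delta^2s+\frac\beta n\operatorname{E}\Big[(1+\delta\bar x)(1-\delta)\frac{1-\bar x}2\Big]
=\delta^2s+\frac{\beta(1-\delta)(1-\delta s)}{2n}.
$$

Under $R$, we have $1-s=1-1/n$. Each multinomial step with equal weights multiplies the mean of $1-\bar x^2$ by $1-1/n$, as in the Wright–Fisher model. Thus $1-s=(1-1/n)^T$ under multinomial resampling. Letting $\beta\to\infty$ and then $\delta\to1$, the ratio of the variances tends to $(n/(n-1))^{T-1}$. ∎

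The loss for the likelihood is therefore less than a factor $e$ whenever $n\ge T$.

### 4.2 Filtered Moments

Self-normalized estimators behave differently. Consider a constant state in $\{1,2\}$, where state 2 has prior probability $p$, and let $f$ be the indicator of state 2. Take $g_k=1$ for $k<T-1$, $g_{T-1}=(\varepsilon,1)$ and $g_T=(1,\varepsilon^2)$.

As $\varepsilon\to0$, we have $\mu(f)\to0$, but any particle in state 2 at time $T-1$ takes over the population. The mean squared error thus tends to the probability that such a particle exists. This probability is $1-(1-p)^n$ for residual and stratified resampling. For multinomial resampling, it tends to the fixation probability $p$ as $T\to\infty$. With $p=\log(n)/n$, the first two filters are almost always wrong and the third is almost always right.

To describe the largest possible discrepancy, set

$$
\rho_{n,T}(R)=\sup\frac{M_n^R(f)}{M_n^{\rm mult}(f)},\qquad c_n=\frac{n^n}{n!}.
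$$

The supremum is over all models with horizon $T$ and all bounded $f$ for which the denominator is positive.

**Theorem 4.** *(a) For every independent scheme,*

$$
\rho_{n,T}(R)\le\min\Big\{c_n^T,\ (n+1)^{\lceil\log_2n\rceil(T+1)(T+2)/2}\Big\}.
$$

*(b) For residual, stratified and systematic resampling,*

$$
\rho_{n,T}(R)\ge\prod_{k=0}^{T-1}\frac{c_n}{c_{\max(n-k,1)}}.
$$

The second bound in (a) rests on a version of the arithmetic–geometric mean inequality for individual coefficients, whose proof adapts Cauchy's doubling argument. We write $[z^v]\Lambda$ for the coefficient of $z^v$ in $\Lambda$.

**Lemma 5.** *Let $\Lambda_1,\dots,\Lambda_n$ be formal power series in finitely many variables, with nonnegative coefficients. For a multi-index $v$, put $J=(n+1)\prod_j(v_j+1)$. Then*

$$
[z^v]\prod_{i=1}^n\Lambda_i\le J^{\lceil\log_2n\rceil}\,[z^v]\Big(\frac1n\sum_{i=1}^n\Lambda_i\Big)^n.
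$$

*Proof.* First consider finitely many pairs $(B_i,B_i')$ of such series, and a multi-index $w$. Select one member of each pair by independent fair coins. Let $H$ be the product of the selected series and $H'$ the product of the others, with coefficients $H_u$ and $H'_u$. Then $HH'=\prod_iB_iB_i'$ is not random, and $\operatorname{E}H=\operatorname{E}H'=\prod_i(B_i+B_i')/2$. Subadditivity of the square root and the Cauchy–Schwarz inequality give

$$
\big([z^w]HH'\big)^{1/2}\le\operatorname{E}\sum_{u\le w}(H_uH'_{w-u})^{1/2}\le\sum_{u\le w}\big(\operatorname{E}H_u\,\operatorname{E}H'_{w-u}\big)^{1/2}.
$$

A second application of the Cauchy–Schwarz inequality yields

$$
[z^w]\prod_iB_iB_i'\le\prod_j(w_j+1)\cdot[z^w]\prod_i\Big(\frac{B_i+B_i'}2\Big)^2.
\tag{6}
$$

Now let $m=\lceil\log_2n\rceil$ and introduce a new variable $y$. Complete the list $y\Lambda_1,\dots,y\Lambda_n$ with $2^m-n$ copies of $1$, and index it by $\{0,1\}^m$. The coefficient of $y^nz^v$ in its product is $[z^v]\prod_i\Lambda_i$.

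Average the list in pairs along each of the $m$ coordinates in turn. By (6), each round costs a factor at most $J$. At the end, every entry equals $1-p+py\bar\Lambda$, where $p=n/2^m$ and $\bar\Lambda=n^{-1}\sum_i\Lambda_i$. The coefficient of $y^nz^v$ in the final product is $[z^v]\bar\Lambda^n$ multiplied by a binomial probability, which is at most one. ∎

*Proof of Theorem 4(a).* Subtracting a constant, we assume that $\mu(f)=0$.

For a symmetric function $\varphi\ge0$ of $n$ states, expand $\pi_k^{\otimes n}=(n^{-1}\sum_i\pi_k^i)^{\otimes n}$ and retain the $n!$ terms with distinct indices. This gives

$$
(\pi_k^1\otimes\dots\otimes\pi_k^n)(\varphi)\le c_n\,\pi_k^{\otimes n}(\varphi).
$$

The right-hand side is a symmetric function of the particles at time $k-1$. Backward induction, starting from the squared error, proves the bound $c_n^T$.

For the other bound, write $g=g_T$ and

$$
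\ell(x_1,\dots,x_n)=\frac{\sum_i(gf)^2(x_i)}{\{\sum_ig(x_i)\}^2}.
$$

The Cauchy–Schwarz inequality gives $M_n^R(f)\le n\operatorname{E}^R\ell(\xi_T)$. Under multinomial resampling, the identity $G^{-2}=\int_0^\infty se^{-sG}ds$ shows that the cross terms of the squared error have conditional mean

$$
n(n-1)\int_0^\infty s\,\pi_T(gfe^{-sg})^2\,\pi_T(e^{-sg})^{n-2}\,ds\ \ge0.
$$

Hence $M_n^{\rm mult}(f)\ge\operatorname{E}^{\rm mult}\ell(\xi_T)$, and it suffices to compare the two means of $\ell$.

Say that $\varphi$ belongs to $\mathcal C_d$ if it can be written

$$
\varphi(x_1,\dots,x_n)=\int[z^v]\prod_{i=1}^n\Lambda_s(x_i;z)\,\lambda(ds),\qquad z^v=z_0z_1^n\cdots z_d^n.
$$

Here $\lambda$ is a $\sigma$-finite measure, and the coefficients of the series $\Lambda_s(x;z)$ are nonnegative, jointly measurable, and bounded in $x$. The choice $\Lambda_s=e^{-sg}(1+z_0g^2f^2)$ and $\lambda(ds)=s\,ds$ shows that $\ell\in\mathcal C_0$.

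Let $\varphi_T=\ell$ and $\varphi_{k-1}=\pi_k^{\otimes n}(\varphi_k)$, viewed as a function of the particles $x_1,\dots,x_n$ at time $k-1$. We claim that $\varphi_k\in\mathcal C_{T-k}$. Suppose that this holds at index $k$. We have $\pi_k(\Lambda_s)=Y/G$, where $Y=\sum_iQ_k\Lambda_s(x_i)$ and $G=\sum_ig_{k-1}(x_i)$. Using

$$
G^{-n}=\int_0^\infty\frac{t^{n-1}e^{-tG}}{(n-1)!}\,dt,\qquad Y^n=n!\,[u^n]e^{uY},
$$

we obtain

$$
\varphi_{k-1}(x)=\iint nt^{n-1}\,[z^vu^n]\prod_{i=1}^n\exp\big\{-tg_{k-1}(x_i)+u\,Q_k\Lambda_s(x_i;z)\big\}\,dt\,\lambda(ds).
$$

This belongs to $\mathcal C_{T-k+1}$, which proves the claim.

Now apply Lemma 5 to the series $\pi_k^i(\Lambda_s)$, with $J=2(n+1)^{T-k+1}\le(n+1)^{T-k+2}$. This gives

$$
\operatorname{E}^R[\varphi_k(\xi_k)\mid\mathcal G_{k-1}]
=\int[z^v]\prod_i\pi_k^i(\Lambda_s)\,\lambda(ds)
\le(n+1)^{(T-k+2)\lceil\log_2n\rceil}\varphi_{k-1}(\xi_{k-1}).
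$$

Iterate over $k=T,\dots,1$ and note that $\operatorname{E}\varphi_0(\xi_0)=\operatorname{E}^{\rm mult}\ell(\xi_T)$. Since $\sum_{k=1}^T(T-k+2)=(T+1)(T+2)/2-1$, including the initial factor $n$ gives the stated bound. ∎

*Proof of Theorem 4(b).* We construct a model whose error comes mainly from runs that keep many distinct states alive. Put

$$
r=\min(n,T+1),\qquad b=r(r-1)/2,\qquad t_j=T-r+j\quad(1\le j\le r).
$$

*The model.* Start with a *base model* whose state is uniform on $\{1,\dots,r\}$ and never changes. Fix $0<\delta<1/2$. At time $t_j$, for $j<r$, set

$$
g_{t_j}(j)=\frac\delta{n-r+j},\qquad g_{t_j}(j+1)=n-r+j+1-\delta.
$$

All other likelihood values equal one.

Next add an absorbing state $0$, with $g_k(0)=\varepsilon^{-b-1}$ for all $k$. On arrival at time $t_j$, a particle in a state other than $0$ and $j$ jumps to $0$ with probability $1-\varepsilon$. If $t_1=0$, the first jump is part of the initial distribution. Let $f$ be the indicator of the nonzero states. We let $\varepsilon\to0$ with $n,T,\delta$ fixed.

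*Reduction to the base model.* Each path reaches $0$ with probability at least $1-\varepsilon$, so $\mu(f)=O(\varepsilon^{b+1})$. If no particle ever visits $0$, the estimate equals one. If some particle is in $0$ at time $T$, the estimate is $O(\varepsilon^{b+1})$.

The remaining event has probability $O(\varepsilon^{b+1})$. Indeed, whenever $0$ is present, unbiasedness shows that the expected number of resampled particles outside $0$ is $O(\varepsilon^{b+1})$. Therefore, under any scheme,

$$
M_n(f)=\operatorname{E}_\circ[\varepsilon^{L}]+O(\varepsilon^{b+1}),\qquad
L=\sum_{j=1}^r\#\{i:\xi_{t_j}^i\ne j\},
$$

where the subscript $\circ$ refers to the filter for the base model.

*The minimum of $L$.* Let $S$ be the set of those $j$ such that state $j$ is present at time $t_j$, and put $s=|S|$. Such a state is also present at all earlier times. The $j$th term of $L$ is thus at least $\#\{l\in S:l>j\}$ if $j\in S$, and it equals $n$ otherwise. Hence

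$$
L\ge s(s-1)/2+n(r-s).
$$

Since $r\le n$, the right-hand side is strictly decreasing on $s\in\{0,\dots,r\}$. It follows that $L\ge b$. Equality holds if and only if, for every $j$, the population at time $t_j$ is the following one, which we call $P_j$: it has $n-r+j$ particles in state $j$ and one in each of the states $j+1,\dots,r$. Consequently,

$$
\rho_{n,T}(R)\ge\operatorname{P}_\circ^R(L=b)\big/\operatorname{P}_\circ^{\rm mult}(L=b).
\tag{7}
$$

*Passing from $P_j$ to $P_{j+1}$.* In population $P_j$ the likelihood values sum to $n$, so they equal the numbers $n\omega^i$. Residual resampling makes a single random draw, and produces $P_{j+1}$ with probability $1-\delta$.

In any order of the particles, the partial sums of the $n\omega^i$ are within $\delta$ of the partial sums of the required counts. Stratified and systematic resampling therefore produce $P_{j+1}$ whenever every uniform variable is more than $\delta/n$ away from the ends of its interval. This has probability at least $(1-2\delta)^n$.

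Under multinomial resampling, with $l=r-j-1$, the probability of $P_{j+1}$ tends as $\delta\to0$ to

$$
\frac{n!}{(n-l)!}\,\frac{(n-l)^{n-l}}{n^n}=\frac{c_{n-l}}{c_n}.
$$

*Reaching $P_1$.* If $t_1=0$, the probability of $P_1$ is positive and does not depend on the scheme. If $t_1>0$, then $r=n$, and $P_1$ requires $n$ distinct initial states to survive $t_1$ resampling steps with equal weights. Survival has probability one under $R$ and $c_n^{-t_1}$ under multinomial resampling.

Letting $\delta\to0$ in (7) gives $\rho_{n,T}(R)\ge c_n^{t_1}\prod_{l=0}^{r-2}c_n/c_{n-l}$, which is the stated product. ∎

**Corollary 6.** *For residual and stratified resampling,*

$$
\lim_{T\to\infty}\rho_{n,T}^{1/T}=\frac{n^n}{n!}.
$$

*Moreover, there is an absolute constant $C$ such that, for all $n\ge2$ and $T\ge1$,*

$$
\frac{\log2}2\,T\{\min(T,n)-1\}\le\log\rho_{n,T}\le T\min(CT\log^2n,\,n).
$$

*Proof.* The product in Theorem 4(b) is at least $c_n^T/(c_1\cdots c_n)$, which together with part (a) gives the limit. Since $c_{l+1}/c_l=(1+1/l)^l\in[2,e]$, we have $c_n\le e^n$, and the $k$th factor of the product is at least $2^{\min(k,n-1)}$. By concavity, $\sum_{k<T}\min(k,n-1)\ge T\{\min(T,n)-1\}/2$. ∎

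Increasing $n$ thus removes the worst-case loss for the likelihood but not for filtered moments, where the ratio is at least $2^{T(T-1)/2}$ for all $n\ge T$.

## 5 Large-Sample Behavior under Mixing

The extremal models of Section 4 have no mixing and very uneven weights. Theorem 2 shows that exact dominance can fail under Assumption 1 as well. In that case, however, the loss is small enough to be offset by a fixed number of particles.

**Theorem 7.** *Let the model satisfy Assumption 1 and let $R$ be an independent scheme. The following hold for every $T$ and every bounded $f$.*

*(a) With $B=\kappa^8-1$, if $n\ge2B$ and $n'\ge n+4B$, then $V_{n'}^R(f)\le V_n^{\rm mult}(f)$.*

*(b) There is $B'$, depending only on $\kappa$, such that if $n\ge2B'$ and $n'\ge n+4B'$, then $M_{n'}^R(f)\le M_n^{\rm mult}(f)$.*

For example, if $\kappa^8\le5/4$, one additional particle suffices in (a). By Theorem 2, it cannot be dispensed with for residual or stratified resampling.

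### 5.1 The Likelihood Estimator

The Hilbert distance between two equivalent finite measures is

$$
d(\alpha,\beta)=\log\big(\|d\alpha/d\beta\|_\infty\,\|d\beta/d\alpha\|_\infty\big).
$$

It is unchanged when either measure is multiplied by a constant. We use Birkhoff's contraction theorem [1] in the following form (see [11] for its use in filtering). If a finite nonzero kernel satisfies $Q(x,\cdot)\le KQ(x',\cdot)$ for all $x,x'$, then

$$
d(\alpha Q,\beta Q)\le\frac{K-1}{K+1}\,d(\alpha,\beta).
$$

*Proof of Theorem 7(a).* The kernel $Q=Q_{k+1}^{\otimes2}$ satisfies this condition with $K=\kappa^4$. Let $m_k=\operatorname{E}Z_k^2$ and $\bar A_k=A_k/m_k$. By (2) and (3), there are probability measures $\alpha$ and $\beta$ such that

$$
A_{k+1}=m_k\{\bar A_k+(\alpha-\beta)/n\}Q.
$$

For $F\ge0$, we have $|(\alpha-\beta)QF|\le(K-1)\inf QF\le(K-1)\bar A_kQF$. For $n>B=K^2-1$, it follows that

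$$
d(\bar A_{k+1},\nu_{k+1}^{\otimes2})\le\frac{K-1}{K+1}\,d(\bar A_k,\nu_k^{\otimes2})+2\operatorname{artanh}\frac{K-1}n.
$$

Since $\bar A_0=\nu_0^{\otimes2}$, the distance never exceeds $(K+1)\operatorname{artanh}\{(K-1)/n\}$. By convexity, this is at most $\operatorname{artanh}(B/n)$. Both measures are probabilities, so

$$
\lambda_n^{-1}\nu_k^{\otimes2}\le\bar A_k\le\lambda_n\nu_k^{\otimes2},\qquad \lambda_n=\Big(\frac{n+B}{n-B}\Big)^{1/2}.
$$

Substituting in (4) gives

$$
V_{n'}^R(f)\le\frac{\lambda_{n'}}{n'}\sum_{k=0}^Tm_k^R\operatorname{Var}_{\nu_k}(h_k),\qquad
V_n^{\rm mult}(f)\ge\frac1{n\lambda_n}\sum_{k=0}^Tm_k^{\rm mult}\operatorname{Var}_{\nu_k}(h_k),
\tag{8}
$$

where $m_k^R$ refers to $n'$ particles and $m_k^{\rm mult}$ to $n$ particles. The hypotheses give $n'\ge n+2Bn/(n-B)=n\lambda_n^2$, and hence $\lambda_{n'}/n'\le1/(n\lambda_n)$.

It remains to show that $m_k^R\le m_k^{\rm mult}$ for all $k$. Both equal one at $k=0$. Each $m_{k+1}$ is the sum of $(\operatorname{E}Z_{k+1})^2$, which is the same for both filters, and of the variance of the likelihood estimator at horizon $k$. Applying (8) at that horizon, with $f=1$, gives the induction step. ∎

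### 5.2 Filtered Moments

In this subsection, $C$ and the constants in $O(\cdot)$ depend only on $\kappa$. Assumption 1 implies that $\pi_k\le\kappa\nu_k$, and that $Q_{j,k}\varphi(x)\le\kappa^2Q_{j,k}\varphi(x')$ for $j<k$ and $\varphi\ge0$. The next lemma follows the usual telescoping argument [5, Chapter 7].

**Lemma 8.** *Under Assumption 1, for every independent scheme and every bounded $\varphi$,*

$$
|\operatorname{E}(\pi_k-\nu_k)(\varphi)|\le\frac{C\nu_k(|\varphi|)}n,\qquad
\operatorname{E}\big[\{(\pi_k-\nu_k)(\varphi)\}^2\big]\le\frac{C\nu_k(|\varphi|)^2}n.
$$

*Proof.* For $j<k$, the operator $P_j\varphi=Q_{j,k}\varphi/Q_{j,k}1$ is the product of the Markov kernels proportional to $q_l(x,dy)Q_{l,k}1(y)$, for $l=j+1,\dots,k$. Any two rows of one of these kernels are within a factor $\kappa^2$, so each kernel contracts oscillations by $1-\kappa^{-2}$. The last kernel is $q_k$, and $|q_k\varphi|\le\kappa\nu_k(|\varphi|)$. Thus

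$$
\operatorname{osc}(P_j\varphi)\le2\kappa(1-\kappa^{-2})^{k-j-1}\nu_k(|\varphi|).
$$

Put $w_j=Q_{j,k}1/\pi_jQ_{j,k}1\in[\kappa^{-2},\kappa^2]$ and $u_j=w_j\{P_j\varphi-\pi_j(w_jP_j\varphi)\}$. Then

$$
(\pi_k-\nu_k)(\varphi)=\sum_{j<k}\Big\{\frac{\nu_j^nQ_{j,k}\varphi}{\nu_j^nQ_{j,k}1}-\frac{\pi_jQ_{j,k}\varphi}{\pi_jQ_{j,k}1}\Big\}
=\sum_{j<k}\frac{\zeta_j(u_j)}{1+\zeta_j(w_j)}.
$$

The denominators are at least $\kappa^{-2}$, and $|u_j|\le\kappa^2\operatorname{osc}(P_j\varphi)$. By (1), the $j$th term has $L^2$ norm $O(\operatorname{osc}(P_j\varphi)/\sqrt n)$. Its mean equals $-\operatorname{E}[\zeta_j(u_j)\zeta_j(w_j)/(1+\zeta_j(w_j))]$, which is $O(\operatorname{osc}(P_j\varphi)/n)$. Summing the geometric series gives both bounds. ∎

*Proof of Theorem 7(b).* Assume that $\mu(f)=0$, and define

$$
a_k=\frac{Q_{k,T}g_T}{\nu_kQ_{k,T}g_T},\qquad
p_k=\frac{Q_{k,T}(g_Tf)}{\nu_kQ_{k,T}g_T},\qquad
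v_k=\nu_k(p_k^2),\qquad
e_k=\frac{\pi_k(p_k)}{\pi_k(a_k)}.
$$

Then $\kappa^{-2}\le a_k\le\kappa^2$, $\nu_k(a_k)=1$, $\nu_k(p_k)=0$ and $e_0=0$. For $k<T$, we have $e_{k+1}=\nu_k^n(p_k)/\nu_k^n(a_k)$. For $k=T$, the same formula defines $e_{T+1}$, which is the error of the filter. We shall prove that

$$
\operatorname{E}e_{k+1}^2-\operatorname{E}e_k^2\le\frac{v_k}n+O\Big(\frac{v_k}{n^2}\Big),
\tag{9}
$$

and that equality holds, up to a remainder of the same order, for multinomial resampling.

If $v_k=0$, then $e_k=e_{k+1}=0$ almost surely. Otherwise, rescale $f$ so that $v_k=1$, and drop the index $k$. For $\varphi\in\{a,p,pa,p^2\}$, both $\nu(|\varphi|)$ and $\pi(|\varphi|)$ are bounded by $C$. Hence $|e|\le C$, and $\operatorname{E}e^2=O(1/n)$ by Lemma 8.

Put $U=\zeta(p-ea)/\pi(a)$ and $W=\zeta(a)/\pi(a)$. Then $e_{k+1}=e+U/(1+W)$ and $\kappa^{-4}\le1+W\le\kappa^4$. Expanding in $W$, and using $2|eU|\le e^2+U^2$, gives

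$$
e_{k+1}^2-e^2=2eU+(U-eW)^2-2U^2W+O(e^2W^2+U^2W^2).
\tag{10}
$$

Given $\mathcal G_{k-1}$, both $U$ and $W$ are averages of $n$ independent centered terms. The variances of the terms of $U$ sum to $O(n)$, and the terms of $W$ are bounded by $C$. Expanding the products shows that the conditional means of $U^2W$ and $U^2W^2$ are $O(n^{-2})$, and that the conditional mean of $W^2$ is $O(n^{-1})$. Also $\operatorname{E}[eU]=0$. Apart from $(U-eW)^2$, the terms of (10) therefore have mean $O(n^{-2})$.

Since $U-eW=\zeta(p-2ea)/\pi(a)$, inequality (1) gives

$$
n\operatorname{E}[(U-eW)^2\mid\mathcal G_{k-1}]\le\frac{\operatorname{Var}_\pi(p-2ea)}{\pi(a)^2}
=\frac{\pi(p^2)}{\pi(a)^2}-\frac{4\pi(p)\pi(pa)}{\pi(a)^3}+O(e^2),
$$

with equality for multinomial resampling. The first two terms on the right form a smooth function of the bounded variables $\pi(a),\pi(p),\pi(pa),\pi(p^2)$, with $\pi(a)\ge\kappa^{-2}$. This function equals one when $\pi=\nu$. By a second-order Taylor expansion and Lemma 8, its mean is $1+O(1/n)$. This proves (9) and its multinomial counterpart.

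Sum over $k$ and put $\sigma^2=\sum_{k=0}^Tv_k$. For some $B'$ depending only on $\kappa$,

$$
M_{n'}^R(f)\le\frac{\sigma^2}{n'}\Big(1+\frac{B'}{n'}\Big),\qquad
M_n^{\rm mult}(f)\ge\frac{\sigma^2}n\Big(1-\frac{B'}n\Big).
$$

The first bound is at most the second when $n>B'$ and $n'\ge n(n+B')/(n-B')$. The hypotheses ensure both conditions. ∎

## 6 Conclusions

The ranking of resampling schemes by conditional variance does not carry over to the filter, and no other choice of unbiased scheme would make it do so. For residual and stratified resampling, the possible loss is modest for the likelihood and very large for filtered moments. For mixing models it is worth at most a fixed number of particles, uniformly in time, which gives a finite-sample justification for the usual preference for these schemes.

Two points remain open. When $T$ is small compared with $n$, the bounds of Corollary 6 on $\log\rho_{n,T}$ differ by a factor of order $\log^2n$. Also, systematic resampling is covered by Theorem 2 and by the lower-bound constructions of Section 4, but not by the upper bounds, which use conditional independence.
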